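# The Square-Root Barrier for Comparing Molecular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A molecular graph is a connected Euclidean graph whose vertices are at least 1 apart and whose edges have bounded lengths. A Lipschitz continuous metric is small on all near-duplicates, but it may also be small on very different graphs. This paper asks how large that loss must be if the metric is computable in polynomial time. For $m$ atoms in $\mathbb R^3$, the answer is $\sqrt m$ under a standard assumption on lattices. (1) An explicit polynomial-time metric is within a factor $O(\sqrt m)$ of the bottleneck distance, the least perturbation turning one graph into the other. (2) The symmetry-corrected RMSD can be approximated within the same factor. (3) A factor $m^{1/2-\varepsilon}$ for either distance would solve the closest vector problem within a polynomial factor, even for unit bonds and valences at most 4. (4) For the bottleneck distance on graphs with abelian automorphism groups, the converse also holds. In the plane, there is no loss.

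## 1 Motivations for inverse bounds on metrics of molecular graphs

Chemical databases are searched for near-duplicates by computing distances between descriptors. Anonymous (n.d.) formalized this task for *Euclidean graphs*, whose unordered vertices lie in $\mathbb R^n$ and whose straight edges meet only at endpoints. That paper asks for a complete invariant under rigid motion, with a Lipschitz continuous metric computable in polynomial time. Continuity ensures that a search misses no near-duplicates. Concluding that a reported pair really is a near-duplicate needs the opposite inequality.

Fix a dimension $n$ and an integer $L\ge1$. A *molecular graph* is a connected Euclidean graph in $\mathbb R^n$ whose vertices are at least 1 apart and whose edges have lengths at most $L$. Its degrees are at most $(2L+1)^n$. After scaling, $L=2$ suffices for the QM9 database (Kurlin et al., 2026). Implicit constants may depend on $n,L$, and all inputs have rational coordinates.

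An *alignment* of graphs $G,G'$ on $m$ vertices consists of an isomorphism $\varphi:G\to G'$ and a rigid motion $f$. The *displacement* of a vertex $v$ is $|f(v)-\varphi(v)|$. The *Bottleneck Distance* and the symmetry-corrected *Root-Mean-Square Deviation* are

$$\mathrm{BD}(G,G')=\min_{\varphi,f}\max_v|f(v)-\varphi(v)|,\qquad \mathrm{RMSD}(G,G')=\min_{\varphi,f}\Big(\frac1m\sum_v|f(v)-\varphi(v)|^2\Big)^{1/2}.$$

For isomorphic graphs, $\mathrm{RMSD}\le\mathrm{BD}\le2Lm$. For non-isomorphic graphs, we set both distances to $2Lm$.

**Problem 1.1.** *Find the least distortion $\gamma(m)$ for which some function $d$ on pairs of $m$-vertex molecular graphs satisfies these conditions:*

***(a) metric:** $d$ is a metric on classes of graphs under rigid motion;*

***(b) continuity:** $d\le\mathrm{BD}$;*

***(c) inverse continuity:** $\mathrm{BD}\le\gamma(m)\,d$;*

***(d) computability:** $d$ is computable in polynomial time.*

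Without condition (d), one could take $d=\mathrm{BD}$. Isomorphism testing is no obstacle, because degrees are bounded. The difficulty is to choose among exponentially many isomorphisms.

The key contribution is the exponent in Problem 1.1. Section 3 achieves $\gamma=O(\sqrt m)$ in every dimension and $\gamma=1$ for $n\le2$. Section 4 shows that the exponent $1/2$ is optimal for all $n\ge3$ and $L\ge1$, provided that the closest vector problem is hard within polynomial factors. The appendices contain all proofs.

## 2 Past work on distances between clouds and graphs

**Clouds and molecules.** Bottleneck matching of point clouds under rigid motion goes back to Alt et al. (1988). Chemistry also requires a matching to preserve bonds. The programs of Bell & Zhang (2019) and Meli & Biggin (2020) search through graph isomorphisms, with no polynomial bound on time. We know no published approximation guarantee for BD or RMSD.

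**Edit distances.** Kurlin et al. (2026) studied graphs with separated vertices and bounded edges under the geometric graph distance, which sums costs and allows deletions. They found an approximation scheme and a polynomial-time metric of constant distortion. Section 4 shows that BD has neither unless P = NP.

**Constrained isomorphisms.** Isomorphism of bounded-degree graphs is in P (Luks, 1982). If every vertex has a list of allowed images, isomorphism becomes NP-complete (Lubiw, 1981). This holds even for cubic graphs, while planar graphs remain tractable (Klavík et al., 2016). The exact $\ell_\infty$ distance to a permutation group is NP-hard (Buchheim et al., 2009; Rosowski, 2025). The closest precedent for our lower bound is Bürgisser et al. (2024), who reduced the closest vector problem to distances between orbits of torus actions. None of these hardness results involves molecular constraints or identifies an optimal exponent.

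**Invariants of Euclidean graphs.** The Simplexwise Centered Distribution (SCD) of Anonymous (n.d.) gives no finite distortion when built from signed distances, which are positive on edges and negative on non-edges. Example 2.1 contradicts Theorem 4.4(a) of that paper for this choice of distance.

**Example 2.1 (equal SCDs).** Take a regular octagonal prism with unit edges and keep both octagons. In $G$, keep the vertical edges at positions $\{0,1,3,4\}\subset\mathbb Z_8$. In $G'$, keep those at $\{0,1,2,5\}$.

The SCD has one entry for each pair of vertices. This entry depends only on the position of the pair up to rotations about the axis, and on which of its two vertices have vertical edges. Both subsets have the cyclic differences $1,1,2,3,3,4$ (Patterson, 1944), so $\mathrm{SCD}(G)=\mathrm{SCD}(G')$. The graphs are not isomorphic, because only $G'$ has a vertex with three neighbors of degree 3.

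**Borrowed techniques.** We use breadth-first layers (Baker, 1994), shifted grids (Hochbaum & Maass, 1985), linear equations encoded by isomorphisms (Cai et al., 1992), and three-dimensional routing in the spirit of Kolmogorov & Barzdin (1967). Theorem 4.4(b) combines the protocols of Goldreich et al. (1991) and Goldreich & Goldwasser (2000).

## 3 A polynomial-time metric with square-root distortion

Coloring vertices by the cells of a grid turns closeness into an isomorphism test. The more vertices we color, the coarser the grid must be to avoid separating a vertex from its partner. Bounded bond lengths allow us to color only $\sqrt m$ vertices.

**Definition 3.1 (layers and grids).** ***(a)*** *A* rooted copy *$X$ of $G$ is an image of $G$ under a rigid motion that puts one vertex, the* root*, at the origin. Let $\beta(X,Y)$ be the minimum of $\max_v|v-\psi(v)|$ over root-preserving isomorphisms $\psi:X\to Y$, or $\infty$ if there are none.*

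***(b)*** *For integers $0\le j<K$, let $U_j$ consist of the vertices whose distance to the root, counted in edges, is $j$ modulo $K$. Let $U(X)$ be the smallest of these sets, with ties broken by the least $j$. Then $|U(X)|\le m/K$.*

***(c)*** *For $\omega\in[0,r)$, the $(r,\omega)$-*cell *of $x\in\mathbb R^n$ is the vector of the integers $\lfloor(x_i-\omega)/r\rfloor$.*

**Definition 3.2 (Layered Grid Metric LGM).** *Set $K=\lceil\sqrt m\rceil$. Write $X\sim_{r,\omega}Y$ if some root-preserving isomorphism $X\to Y$ preserves the $(r,\omega)$-cell of every vertex of $U(X)$. Let $\mu_r(X,Y)$ be the measure of the shifts $\omega\in[0,r)$ for which this relation fails. Put*

$$\Delta(X,Y)=\max\Big\{\min\{\beta(X,Y),\tfrac13\},\ \max_{r=1,\dots,2Lm}\frac{\mu_r(X,Y)}{nK}\Big\}.$$

*Then $\mathrm{LGM}(G,G')$ is half of the Hausdorff distance, with respect to $\Delta$, between the sets of all rooted copies of $G$ and of $G'$.*

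**Theorem 3.3 (upper bounds).** ***(a)*** *LGM is a metric on rigid classes, and $\mathrm{LGM}\le\mathrm{BD}\le O(\sqrt m)\,\mathrm{LGM}$.*

***(b)*** *LGM can be computed exactly, as an algebraic number, in polynomial time.*

***(c)*** *For isomorphic molecular graphs, one can find in polynomial time an alignment in which every displacement is at most $O(\sqrt m)\,\mathrm{RMSD}$.*

***(d)*** *BD can be computed in polynomial time if $\mathrm{BD}<\frac12$, or if the graphs are planar as abstract graphs. In particular, $\gamma=1$ for $n\le2$.*

Since $\mathrm{RMSD}\le\mathrm{BD}$, the single alignment in part (c) approximates both distances within $O(\sqrt m)$.

## 4 Lattice problems inside molecular graphs

An instance of $\mathrm{GapCVP}_g$ is a basis of a lattice $\Lambda\subset\mathbb Q^D$ and a target $y\in\mathbb Q^D$. The task is to distinguish $\mathrm{dist}(y,\Lambda)\le1$ from $\mathrm{dist}(y,\Lambda)>g$. We measure this distance in $\ell_\infty$. Passing to the Euclidean norm changes $g$ by a factor of at most $\sqrt D$.

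**Hypothesis 4.1.** *There is no constant $c$ for which $\mathrm{GapCVP}_{D^c}$ can be solved in polynomial time.*

This is a standard worst-case assumption of lattice cryptography. Its failure would break Learning With Errors (Regev, 2009) at large polynomial ratios of modulus to noise. Known polynomial-time algorithms achieve only almost exponential factors.

Our construction stores a residue modulo $q$ as a rotation of a $q$-cycle. A small residue moves vertices a short distance, and a large residue moves them by about $q$. Linking such cycles by linear equations takes about $q$ paths of $q$ bonds. Hence a gap of $q$ costs about $q^2$ atoms.

**Theorem 4.2 (encoding lattices by molecules).** *There is a constant $\kappa$ with the following property. Given $(\Lambda,y)$ and an integer $Q\ge\kappa$, put $N=D\log_2Q$. In time polynomial in $Q$ and the input size, one can construct a positive integer $S$ and connected subgraphs $G,G'$ of the cubic lattice $\mathbb Z^3$ such that:*

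***(a)*** *both graphs have degrees at most 4, abelian automorphism groups, and the same number $m$ of vertices, where $Q\le m\le Q^2N^\kappa$;*

***(b)*** *if $\mathrm{dist}(y,\Lambda)\le1$, then $G,G'$ are isomorphic and $\mathrm{BD}(G,G')\le\kappa S$;*

***(c)*** *if $\mathrm{dist}(y,\Lambda)>2Q$, then every alignment in any $\mathbb R^n\supseteq\mathbb R^3$ has maximum displacement at least $SQ/\kappa$ and root-mean-square displacement at least $SQ/N^\kappa$.*

Below, $n\ge3$ and $L\ge1$ are arbitrary, and all approximations run in polynomial time.

**Theorem 4.3 (optimality of the square root).** ***(a)*** *Under Hypothesis 4.1, neither BD nor RMSD can be approximated within $O(m^{1/2-\varepsilon})$ for any $\varepsilon>0$, even on the graphs of Theorem 4.2. Hence the optimal exponent in Problem 1.1 is $1/2$.*

***(b)*** *For every $\eta>0$ there is $A$ such that approximating either distance within $O(\sqrt m/\log^Am)$ would solve GapCVP with gap $2^{O(D^\eta)}$, in time $2^{O(D^\eta)}$ times a polynomial in the input size.*

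***(c)*** *If Hypothesis 4.1 fails, then for some $\varepsilon>0$ one can approximate BD within $O(m^{1/2-\varepsilon})$ on all molecular graphs with abelian automorphism groups.*

No lattice algorithm as in part (b) is known for $\eta<\frac12$. By parts (a) and (c), the square-root barrier for BD with abelian automorphism groups is *equivalent* to Hypothesis 4.1. The next theorem shows how much of the barrier NP-hardness can explain.

**Theorem 4.4 (NP-hardness and its limit).** *There are constants $c,C>0$ such that distinguishing $\mathrm{BD}\le\delta$ from $\mathrm{BD}>g\delta$, for a given $\delta$, is*

***(a)*** *NP-hard for $g=m^{c/\log\log m}$;*

***(b)*** *in coAM for $g=Cm^{1/3}\sqrt{\log m}$, and hence not NP-hard under many-one reductions unless the polynomial hierarchy collapses.*

## 5 A discussion of significance and limitations

The lower bound makes no assumption about the form of a descriptor. It applies to distance distributions, fingerprints and learned representations whenever the resulting distance is computed in polynomial time. Completeness and Lipschitz continuity can be achieved together. Under Hypothesis 4.1, however, a value $d$ certifies only a perturbation of about $d\sqrt m$ in the worst case.

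The hard graphs satisfy molecular bounds on separation, bond length and valence, but we do not claim that they can be synthesized. Most familiar molecules have planar bond graphs, for which Theorem 3.3(d) is exact. We have not optimized running times and report no experiments.

Two cases remain open. Theorem 4.3(c) is proved only for abelian automorphism groups. Also, the lower bound uses both primes 2 and 3, which requires degree 4, so the exponent for degree 3 is undetermined.

## A Proofs of all results from section 3

We use three published polynomial-time algorithms.

- **(T1)** For vertex-colored graphs of bounded degree, find a color-preserving isomorphism if one exists, and generators of the automorphism group (Luks, 1982).
- **(T2)** For a list of rational polynomials of bounded degree in a bounded number of variables, enumerate the realizable sign vectors with sample points, and eliminate quantifiers from formulas in these polynomials (Basu et al., 2006).
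- **(T3)** For planar graphs, decide whether some isomorphism sends every vertex into its prescribed list (Klavík et al., 2016, Theorem 7.3).

Let $\mathcal N$ be a set of polynomially many rational rotations that approximates every rotation within $1/(10Lm^2)$ in the operator norm. Products of rational rotations of coordinate planes provide such a set.

**Lemma A.1 (layers and grids).** ***(a)*** *If an isomorphism displaces the root and all vertices of some $U_j$ by at most $t$, then it displaces every vertex by at most $t+2LK$.*

***(b)*** *The shifts $\omega\in[0,r)$ that put points $x,x'$ into different cells have measure at most $n|x-x'|$.*

*Proof.* (a) A shortest path from any vertex to the root reaches $U_j$ or the root in fewer than $K$ edges. This initial part and its image both have length at most $LK$.

(b) The $i$-th coordinate separates the points for shifts of measure at most $|x_i-x_i'|$. ∎

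*Proof of Theorem 3.3(a).* A root-preserving isomorphism maps $U(X)$ onto $U(Y)$, so $\sim_{r,\omega}$ is an equivalence relation. The indicator of non-equivalence satisfies the triangle inequality, and so does its integral $\mu_r$. Hence $\Delta$ and LGM are pseudometrics. By definition, LGM depends only on rigid classes. Write $b=\mathrm{BD}(G,G')$.

*Upper bound.* Since $\Delta\le2Lm$, we may assume that $G,G'$ are isomorphic. Lemma A.1(b) and $|U(X)|\le K$ give $\mu_r\le nK\beta$, so $\Delta\le\beta$. Given a rooted copy $X$ of $G$, align $G'$ optimally with $X$. Then translate it by at most $b$ to put the partner of the root at the origin. The resulting copy $Y$ has $\beta(X,Y)\le2b$. By symmetry, $\mathrm{LGM}\le b$.

*Lower bound.* Take any rooted copies $X,Y$, so that $\beta(X,Y)\ge b$. Put $C=4(L+n)$. If $b\le CK$, then $\Delta\ge\min\{b,\frac13\}\ge b/(3CK)$.

If $b>CK$, take $r=\lceil b/(4n)\rceil\le b/(2n)\le2Lm$. By Lemma A.1(a), the relation $X\sim_{r,\omega}Y$ would imply $b\le nr+2LK<b$. Hence $\mu_r=r$ and $\Delta\ge b/(4n^2K)$.

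Thus $b\le O(K)\,\mathrm{LGM}$. In particular, LGM vanishes only on equal rigid classes. ∎

*Proof of Theorem 3.3(b).* Fix roots $o,o'$ and write $X=R(G-o)$, $Y=R'(G'-o')$. All vertex coordinates are linear in the entries of the rotations $R,R'$. Apply (T2) to the equations defining rotations and the following polynomials in $R,R',t$:

- $x-k$ and $x-x'-k$, for all coordinates $x,x'$ of vertices of $X$ or $Y$ and all integers $|k|\le4Lm$;
- $t$, $t-\frac13$, and $|v-v'|^2-t^2$ for all vertices $v\in X$, $v'\in Y$.

Fix a sign vector. It decides whether $\min\{\beta,\frac13\}\le t$, because for $t<\frac13$ each vertex has at most one possible image.

For each $r$, the sign vector also fixes every $\lfloor x/r\rfloor$ and the order of the residues $x\bmod r$. These residues cut $[0,r)$ into $O(m)$ intervals. Inside each interval all cells are constant, and (T1) decides $\sim_{r,\omega}$. Hence $\mu_r$ is a known affine function of the coordinates.

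We obtain a quantifier-free formula of polynomial size for $\Delta(X,Y)\le t$. The inequality $\Delta\le\beta$ makes $\Delta$ continuous in $R,R'$, so the infima in the Hausdorff distance are attained. Thus $2\,\mathrm{LGM}\le t$ is the conjunction of the formulas $\forall R\,\exists R'\bigvee_{o'}(\Delta\le t)$ over all $o$, together with their symmetric versions. Now (T2) finds the least such $t$. ∎

*Proof of Theorem 3.3(c).* Put $E=\sqrt m\,\mathrm{RMSD}\le2Lm^2$. For a given isomorphism, (T2) finds a motion minimizing the maximum displacement. It therefore suffices to list polynomially many isomorphisms, one of which admits maximum displacement $O(E)$.

An RMSD-optimal alignment $(\varphi,f)$ matches the centers of mass. Put both centers at the origin and try all rotations in $\mathcal N$. After applying the right one to $G$, the errors $e(v)=|v-\varphi(v)|$ satisfy $\sum e(v)^2\le(E+0.1)^2$.

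Let $\pi(v)$ be a vertex of $G'$ nearest to $v$. We list $\pi$ whenever it is an isomorphism. If $e(v)<\frac12$, then $\pi(v)=\varphi(v)$ by separation. This settles the case $E<0.4$.

Otherwise, guess $K=\lceil E+0.1\rceil\le4E$, fix a root $o$, and guess $o'=\varphi(o)$. The distance $|\pi(v)-\varphi(v)|$ is at most $2e(v)$ and vanishes if $e(v)<\frac12$. It is therefore at most $4e(v)^2$. Its sum over all vertices is at most $4K^2$, so we can guess $j$ with

$$\sum_{v\in U_j}|\pi(v)-\varphi(v)|\le4K.$$

Take $r=5nK$. By Lemma A.1(b), a set of shifts of positive measure puts $\pi(v)$ and $\varphi(v)$ into one cell for every $v\in U_j$. Only $O(m)$ intervals of shifts need to be tried.

Color each $v\in U_j$ by the cell of $\pi(v)$. Color the corresponding layers of $G'$, rooted at $o'$, by their own cells. For the right guesses, $\varphi$ preserves roots and colors, so (T1) finds an isomorphism $\psi$ that preserves them too. We list $\psi$.

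Since $|v-\pi(v)|\le e(v)\le K$, the map $\psi$ displaces $o$ and $U_j$ by at most $K+nr$. By Lemma A.1(a), all its displacements are $O(K)=O(E)$. ∎

*Proof of Theorem 3.3(d).* For a motion $f$ and $t\ge0$, give each vertex $v$ the list $\{v':|f(v)-v'|\le t\}$. These lists depend only on the signs of $m^2$ quadratic polynomials in $f,t$. Enumerate the sign vectors by (T2), and test each for a compatible isomorphism. For planar graphs, use (T3). For $t<\frac12$, every list has at most one element, so the test is immediate. Then (T2) minimizes $t$ over the accepted sign vectors. ∎

## B Proofs of all results from section 4

We split the proof of Theorem 4.2 into three parts. Lemma B.1 turns a lattice into additions, Lemma B.2 turns additions into a labeled digraph, and Lemma B.3 turns the digraph into a molecule.

**Lemma B.1 (from lattices to additions).** *From $(\Lambda,y)$ one can construct in polynomial time a system $\Sigma$ of $D^{O(1)}$ equations $x_i+x_j=x_k$, with a distinguished variable $x_0$, such that:*

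***(a)*** *if $\mathrm{dist}(y,\Lambda)\le1$, then $\Sigma$ has a solution with $x_0=1$ and all values in $\{0,1,2\}$;*

***(b)*** *if $\Sigma$ has an integer solution with $x_0=1$ and all $|x_i|\le g$, then $\mathrm{dist}(y,\Lambda)\le5g$.*

*Proof. Step 1: bounding the numbers.* Compute a basis $b_i$ with $\prod|b_i|\le2^{D^2}\det\Lambda$ (Lenstra et al., 1982). By Hadamard's inequality, $b_i$ is at distance at least $2^{-D^2}|b_i|$ from the span of the other basis vectors. Subtract a lattice vector from $y$ so that its projection to the span of $\Lambda$ is $\sum\tau_ib_i$ with $|\tau_i|\le\frac12$.

If integers $z_i$ satisfy $\|\sum z_ib_i-y\|_\infty\le1$, then

$$|z_i||b_i|\le2|z_i-\tau_i||b_i|\le M:=2^{D^2+1}D.$$

If $|y|>DM+D$, no such integers exist, and we output the system $x_0+x_0=x_0$. Otherwise discard all $b_i$ longer than $M$. Replace each $b_i$ with $\|b_i\|_\infty<\frac1{2D}$ by an integer multiple whose $\ell_\infty$ norm is in $[\frac1{2D},\frac1D]$. Rounding its coefficient costs at most $\frac1{2D}$.

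Call the resulting lattice vectors $c_i$, and let $Z$ be the least power of 2 above $2DM+1$. Under the assumption of (a), some integers $|z_i|<Z$ satisfy $\|\sum z_ic_i-y\|_\infty\le\frac32$.

*Step 2: binary digits.* Let $W$ be the least power of 2 above $2DZ$. Round $Wc_i$ and $Wy$ to integer vectors $\bar c_i,\bar y$, whose entries have $O(D^2)$ bits. Consider the $D$ equations $\sum z_i\bar c_i-x_0\bar y=e$, where

$$z_i=\sum_{1\le2^l<Z}2^l(z_{il}^+-z_{il}^-),\qquad e_j=\sum_{1\le2^l<2W}2^l(e_{jl}^+-e_{jl}^-).$$

The unknowns are $x_0$ and the digits $z^\pm_{il},e^\pm_{jl}$. For $x_0=1$, the equations give

$$\Big\|e-W\Big(\sum z_ic_i-y\Big)\Big\|_\infty\le\tfrac12\Big(1+\sum|z_i|\Big).$$

In case (a), we get $\|e\|_\infty<2W$, so there is a solution with digits in $\{0,1\}$. Conversely, digits bounded by $g\ge1$ give $|z_i|\le2gZ$ and $|e_j|\le4gW$, hence $\mathrm{dist}(y,\Lambda)\le5g$.

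*Step 3: carries.* In each equation, move negative terms to the other side and expand all coefficients in binary. Each side becomes a sum of at most $B=D^{O(1)}$ terms $2^lx$.

Take the lowest power occurring twice on one side. Replace $2^lx+2^lx'$ by $2^lu+2^{l+1}u'$, where the new variables satisfy $x+x'=u+2u'$. The number of terms is unchanged. Each power needs fewer than $B$ replacements and then permanently keeps one term, so at most $B^2$ replacements are made per side.

When no power repeats, equate the variables at equal powers on the two sides, treating a missing variable as 0. The new equations imply the old ones over the integers. Every old solution in $\{0,1\}$ extends to a new one in $\{0,1\}$, because binary expansions are unique.

Finally, write $x+x'=u+2u'$ as $x+x'=w$, $u'+u'=w'$, $u+w'=w$. Express zero by $\zeta+\zeta=\zeta$ and equality by $x+\zeta=x'$. ∎

Write $\langle a\rangle$ for the distance from $a\in\mathbb Z_k$ to 0 along the cycle $\mathbb Z_k$. This function is 1-Lipschitz and at most 2-to-1.

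Call a connected digraph with at least one arc, together with a map $P$ from its vertices to $\mathbb Z^3$, a *$\rho$-drawing* if:

- the arcs, which may be loops, have labels in $\{1,\dots,\rho\}$;
- each vertex has at most one outgoing and three incoming arcs of each label;
- the ends of each arc have images at $\ell_\infty$ distance at most 1;
- each point of $\mathbb Z^3$ has at most $\rho$ preimages.

Isomorphisms of drawings preserve directions and labels, and ignore $P$.

**Lemma B.2 (from additions to drawings).** *For large $Q$, one can construct $\rho$-drawings $X_0,X_1$ with $\rho=N^{O(1)}$ and between $Q$ and $Q^2N^{O(1)}$ vertices. They differ only in the location of one loop, which has its own label, and their automorphism groups are abelian. Moreover:*

***(a)*** *if $\mathrm{dist}(y,\Lambda)\le1$, some isomorphism $X_0\to X_1$ changes $P$ by at most 2 in $\ell_\infty$;*

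***(b)*** *if $\mathrm{dist}(y,\Lambda)>2Q$, every isomorphism sends $\Omega(Q^2)$ disjoint pairs of vertices with equal values of $P$ to pairs whose values are $\Omega(Q)$ apart.*

*Proof.* Take $\Sigma$ from Lemma B.1. Discard all variables not linked to $x_0$ through equations, since they can be set to 0. Choose a power $q_2$ of 2 and a power $q_3$ of 3 in $(\sqrt Q/3,\sqrt Q]$. Then $q=q_2q_3$ lies in $(Q/9,Q]$. We check additions separately modulo $q_2$ and $q_3$, so that each addition table has at most $Q$ entries.

*Step 1: a diagram of groups.* A *node* is a copy of a group $\mathbb Z_k\times\mathbb Z_l$. An *arrow* is a homomorphism between nodes of one of three types:

- a reduction of one coordinate, with a kernel of size 2 or 3;
- a shear $(a,b)\mapsto(a\pm b,b)$ or $(a,b)\mapsto(a,b\pm a)$, where $k=l$;
- the identity from a node to itself.

For each variable $x_i$, take a node $A_i=\mathbb Z_q\times\mathbb Z_1$ with its identity arrow. For each $w\in\{q_2,q_3\}$, add a chain of reductions from $A_i$ to a node $A_i^w=\mathbb Z_w\times\mathbb Z_1$.

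For each equation $x_i+x_j=x_k$ and each $w$, take a node $\mathbb Z_w\times\mathbb Z_w$. Join it to $A_i^w,A_j^w,A_k^w$ by three chains through new nodes, whose compositions send $(a,b)$ to $a$, $b$, $a+b$, respectively. Each chain starts with an initial part of

$$(a,b)\mapsto(a+b,b)\mapsto(a+b,-a)\mapsto(b,-a)$$

and then reduces the second coordinate to $\mathbb Z_1$.

The diagram is connected and has $N^{O(1)}$ nodes and arrows. Every node has at most $Q$ elements. A *section* chooses $h_A\in A$ for every node so that $\theta(h_A)=h_B$ for every arrow $\theta:A\to B$. By the Chinese remainder theorem, sections correspond bijectively to solutions of $\Sigma$ modulo $q$.

*Step 2: the digraphs.* Make all elements of all nodes vertices. Within each node, add the arcs $a\to a+(1,0)$ and $a\to a+(0,1)$, with two labels used only by this node. For each arrow $\theta:A\to B$ and each $a\in A$, add a directed path of $q$ arcs labeled $\theta$ from $a$ to $\theta(a)$. Denote its vertices by $(\theta,a,t)$ for $0\le t\le q$. To get $X_0$ or $X_1$, add a loop with a new label at the element 0 or 1 of $A_0$.

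An isomorphism preserves each node $A$ and commutes with adding its generators, so it acts on $A$ as a translation by some $h_A$. Following the unique outgoing arcs labeled $\theta$, it sends $(\theta,a,t)$ to $(\theta,a+h_A,t)$. At $t=q$, this gives $\theta(h_A)=h_B$. Conversely, every section defines such a map.

Hence isomorphisms $X_0\to X_1$ are the solutions modulo $q$ with $x_0=1$. The automorphisms of either digraph form the additive group of solutions with $x_0=0$.

*Step 3: the map $P$.* On each node, put $P(a_1,a_2)=(\langle a_1\rangle,\langle a_2\rangle,0)$. These coordinates lie in $[0,q/2]$. For an arrow $\theta$, the points $P(a)$ and $P(\theta a)$ can differ in only one coordinate $i\in\{1,2\}$, which depends only on $\theta$. For identities, take $i=1$. Keep the other of the first two coordinates constant along the path, and set

$$P_i(\theta,a,t)=\min\{P_i(a)+t,\ P_i(\theta a)+q-t\},\qquad P_3(\theta,a,t)=\min\{t,q-t\}.$$

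These formulas agree with the node values at $t=0,q$. Each coordinate changes by at most 1 along an arc.

A point of $\mathbb Z^3$ has at most 4 preimages in each node. For a given arrow, the point determines $t$ up to two choices, and then determines either $P(a)$ or $P(\theta a)$. So it has at most $2(4+12)$ preimages per arrow. We obtain $\rho$-drawings of the stated size.

*Step 4: displacements.* In case (a), the solution from Lemma B.1(a) gives a section whose coordinates $h$ all satisfy $\langle h\rangle\le2$. It changes $P$ by at most 2 on nodes, hence also on paths.

In case (b), take any solution modulo $q$ with $x_0=1$. Suppose that all $\langle x_i\rangle<q/3$. The representatives of least absolute value satisfy $|x_i+x_j-x_k|<q$, so they solve $\Sigma$ over the integers. Lemma B.1(b) then gives $\mathrm{dist}(y,\Lambda)\le5q/3<2Q$, a contradiction. Hence $\langle x_i\rangle\ge q/3$ for some $i\ne0$.

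For $\langle a\rangle\le q/12$ and $0<t<q$, pair the vertices with parameters $(a,t)$ on the identity arrows of $A_i$ and $A_0$. These $\Omega(Q^2)$ pairs are disjoint and have equal values of $P$. After the isomorphism, their first coordinates differ by

$$\langle a+x_i\rangle-\langle a+1\rangle\ge\Big(\frac q3-\frac q{12}\Big)-\Big(\frac q{12}+1\Big)=\frac q6-1.\qquad∎$$

**Lemma B.3 (from drawings to molecules).** *For each $\rho$ there is an integer $S=O(\rho^4)$ such that every $\rho$-drawing $X$ can be converted in polynomial time into a connected subgraph $G(X)$ of the cubic lattice, with degrees at most 4 and these properties:*

***(a)*** *each vertex of $G(X)$ has an* owner *$x\in X$ and lies within $O(S)$ of $S\cdot P(x)$, and each $x$ owns between 1 and $O(\rho S)$ vertices;*

***(b)*** *isomorphisms $G(X)\to G(X')$ correspond bijectively to isomorphisms $X\to X'$, respecting owners and composition.*

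*Proof. Step 1: removing labels.* Replace each vertex $x$ by a path $x^1,\dots,x^{4\rho}$, its *spine*, and attach a leaf to every spine vertex. Attach a new vertex, a *port*, to $x^{2k-1}$ if $x$ has an outgoing arc labeled $k$. Attach a port to $x^{2k}$ if $x$ has incoming arcs labeled $k$. Replace each arc by an edge between its two ports. The resulting simple graph $H$ has degrees at most 4. Let $x$ own its spine, leaves, ports, the edges joining them, and the edges of its outgoing arcs.

The spine vertices are exactly the neighbors of vertices of degree 1, and the spines are the components that they induce. Each spine has ports, all in its first half, which fixes its direction. Positions of ports then determine the labels and directions of arcs. So $H$ has property (b).

*Step 2: routing.* The *site* $P(v)$ or $P(e)$ of a vertex or edge of $H$ is the image of its owner. Each site carries $O(\rho^2)$ such items. Greedily give all items numbers $k(\cdot)\in\{1,\dots,J\}$, where $J=O(\rho^2)$ depends only on $\rho$, so that items with sites at $\ell_\infty$ distance at most 4 get different numbers. Put $s=10(J+1)$, and place each vertex $v$ at $sP(v)+10k(v)(1,1,1)$.

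At this position attach the lattice path $(0,0,0)\to(0,2,0)\to(0,2,1)$ and its three rotations by right angles about the first axis. Call these four paths *arms* and their far ends *terminals*. The terminals have distinct second coordinates and distinct third coordinates. Assign the edges at $v$ to different arms, and delete unused arms.

For an edge $e$ with terminals $a,b$, put $\xi=sP_1(e)+10k(e)$ and use the route

$$(a_1,a_2,a_3)\to(\xi,a_2,a_3)\to(\xi,b_2,a_3)\to(\xi,b_2,b_3)\to(b_1,b_2,b_3).$$

The route is simple because $a_2\ne b_2$ and $a_3\ne b_3$.

Every item stays in the cubes $sp+[0,s)^3$ whose index $p$ is within 1 of its site. If two items meet, their sites are within 2, and the sites of all their endpoints are within 4. So all distinct items involved have distinct numbers.

Every point of the above route satisfies at least two of three conditions: its first coordinate is $\xi$, its second is in $\{a_2,b_2\}$, and its third is in $\{a_3,b_3\}$. For two different nearby edges, the corresponding sets of values are disjoint. A common point would thus need four coordinates, so routes are disjoint.

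The arms of a vertex $v$ lie in a plane of constant first coordinate. This plane avoids the arms of other nearby vertices and the middle segments of nearby routes. If a first or last segment of a route meets an arm of $v$, its second coordinate shows that its terminal belongs to $v$. The common point is then that terminal. Thus the edges of $H$ are drawn as internally disjoint lattice paths, each of length at most $9s$.

*Step 3: equal lengths.* Scale by $\sigma=100s$, put $S=s\sigma$, and make every lattice point on a path a vertex. All paths now have even lengths at most $T=9S$.

On each path, choose a scaled unit edge that avoids the ends of the path, and number its lattice points $0,\dots,\sigma$. For $1\le i<\sigma/2$, replace the edge $[2i-1,2i]$ by a rectangular detour of any height from 0 to $\sigma/4$, in one fixed perpendicular direction. These detours can add any even length up to $(\sigma/2-1)\sigma/2\ge T$. So every path can be given length exactly $T$.

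New points have two coordinates not divisible by $\sigma$, so they avoid all old paths. Detours of different paths are disjoint because the chosen segments are at least $\sigma$ apart.

The result $G(X)$ is the subdivision of $H$ with $T$ edges in place of each edge. Interior vertices of a path inherit the owner of its edge, which gives (a). The vertices of $H$ are exactly those whose graph distance to a leaf is divisible by $T$. Hence the subdivision preserves (b). ∎

*Proof of Theorem 4.2.* Take $G=G(X_0)$ and $G'=G(X_1)$. Moving the special loop does not change the numbers of vertices and edges of $H$, so the two graphs have equal sizes. Lemmas B.2 and B.3 now give part (a). They also give part (b), with the identity motion.

For part (c), choose one owned vertex for each member of the pairs in Lemma B.2(b). Every isomorphism then sends $\Omega(Q^2)$ disjoint pairs at distance $O(S)$ to pairs at distance $\Omega(SQ)$. A rigid motion preserves distances, so for large $Q$ each pair contains a vertex with displacement $\Omega(SQ)$. The mean squared displacement is therefore $\Omega(S^2Q^4/m)\ge S^2Q^2/N^{O(1)}$. It remains to take $\kappa$ large. ∎

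*Proof of Theorem 4.3(a,b).* Apply Theorem 4.2, and reject if (T1) finds no isomorphism. Otherwise, for either distance, the bounds in Theorem 4.2(b,c) differ by a factor of at least $Q/(\kappa N^\kappa)$. Any smaller approximation factor solves $\mathrm{GapCVP}_{2Q}$.

In part (a), we may assume $\varepsilon<\frac12$, and the factor is $O(Q^{1-2\varepsilon}N^\kappa)$. This is small enough for $Q=(2D)^c$ with a large constant $c$, contrary to Hypothesis 4.1. A function satisfying Problem 1.1 approximates BD within $\gamma(m)$, so the last claim of (a) follows from Theorem 3.3.

In part (b), the factor is $O(QN^\kappa/\log^AQ)$. This is small enough for $A=2\kappa+2\kappa/\eta+1$ and $\log_2Q=\lceil D^\eta\rceil+c$, with a large constant $c$. ∎

*Proof of Theorem 4.4(a).* Dinur (2002) proved that GapCVP in $\ell_\infty$ is NP-hard with gap $D^{c_0/\log\log D}$ for some $c_0>0$. Apply Theorem 4.2 with $Q$ equal to the integer part of half this gap. Replace a non-isomorphic output by a fixed negative instance. Then $m\le D^{O(1)}$, and the gap $Q/\kappa^2$ for BD exceeds $m^{c/\log\log m}$ for a small $c>0$ and all large $D$. ∎

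**Lemma B.4 (removing rigid motions).** *One can list polynomially many pairs $(X,Y)$ of rooted copies of $G,G'$ such that all have $\beta(X,Y)\ge\mathrm{BD}$ and at least one has $\beta(X,Y)\le2\,\mathrm{BD}+0.1$.*

*Proof.* Fix a vertex $o$ of $G$. List $(R(G-o),G'-o')$ for all $R\in\mathcal N$ and all vertices $o'$ of $G'$. Starting from an optimal alignment, matching the roots adds at most BD to each displacement, and approximating the rotation adds at most 0.1. ∎

Distances below $\frac12$ are computed exactly by Theorem 3.3(d). By Lemma B.4, the remaining two proofs need only distinguish $\beta\le\delta$ from $\beta>g\delta$ for rooted copies and $\delta\ge1$, at the cost of a factor 3. Trying successive doublings of $\delta$ turns such a test into an $O(g)$-approximation.

*Proof of Theorem 4.3(c).* Suppose that $\mathrm{GapCVP}_{D^c}$ is in P. Define $U=U(X)$ with $K=\lceil m^{c/(2c+1)}\rceil$. By (T1), find the abelian group $\Gamma$ of root-preserving automorphisms of $X$ and one root-preserving isomorphism $\varphi:X\to Y$. Reject if there is none. All such isomorphisms have the form $\varphi h$ with $h\in\Gamma$.

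On each orbit $O\subseteq U$, the induced group $\Gamma_O$ is abelian and transitive. It therefore has $|O|$ elements and can be listed. Write it additively, and put

$$\|h\|=\max_{v\in O}|h(v)-v|,\qquad \mathrm{cost}(h)=\max_{v\in O}|\varphi h(v)-v|.$$

The triangle inequality gives

$$\mathrm{cost}(h\pm h')\le\mathrm{cost}(h)+\|h'\|,\qquad \|h-h'\|\le\mathrm{cost}(h)+\mathrm{cost}(h').$$

Let $T_O=\{h\in\Gamma_O:\mathrm{cost}(h)\le\delta\}$. Reject if this set is empty, and otherwise fix $t_O\in T_O$. Greedily choose a maximal set $F_O\subseteq T_O-t_O$ whose subset sums are all distinct. Then $|F_O|\le\log_2m$, and $\|f\|\le2\delta$ for all $f\in F_O$. By maximality, every element of $T_O-t_O$ is a combination of $F_O$ with coefficients $0,\pm1$.

Call $O$ *large* if $|O|>K$. There are at most $m/K^2$ large orbits, so their sets $F_O$ have $D\le(m/K^2)\log_2m$ elements in total. Let $\mathcal Z\subseteq\mathbb Z^D$ consist of the vectors $(z_f)$ for which some $h\in\Gamma$ restricts

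- to $t_O+\sum_{f\in F_O}z_ff$ on each large orbit;
- to $t_O$ plus an element of the subgroup generated by $F_O$ on every other orbit in $U$.

These are linear conditions in the finite abelian group $\prod\Gamma_O$. Hence $\mathcal Z$ is empty or a coset of a lattice, and integer linear algebra computes it in polynomial time. Reject if it is empty. Otherwise run the GapCVP algorithm on the distance from 0 to $\mathcal Z$, or simply accept if $D=0$.

If $\beta\le\delta$, then $\mathcal Z$ has a vector with entries $0,\pm1$, so we accept.

If we accept, then $\mathcal Z$ has a vector with entries at most $D^c$ in absolute value. The corresponding $h$ has cost at most $\delta+2\delta D^c\log_2m$ on large orbits. On the other orbits its cost is at most $\delta+2\delta K$, because every element of a group of order at most $K$ is a sum of fewer than $K$ generators. Lemma A.1(a) now gives

$$\beta\le O(\delta)(K+D^c\log m)=O\big(\delta\,m^{c/(2c+1)}\log^{c+1}m\big).$$

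So any positive $\varepsilon<1/(4c+2)$ works. ∎

*Proof of Theorem 4.4(b).* Non-isomorphic inputs are handled by (T1). For rooted copies $X,Y$, we give an interactive proof that $\beta$ is large. Use $K=\lceil m^{1/3}\rceil$, so that $|U|\le m^{2/3}$, and put $\sigma=10\delta m^{1/3}$.

The verifier secretly chooses $X$ or $Y$ with equal probabilities. It colors each vertex of $U$ by its position plus independent Gaussian noise of covariance $\sigma^2I$, rounded to $\mathbb Z^n$. It sends the abstract rooted colored graph with randomly numbered vertices. The prover must name the chosen graph. The rounded noise can be sampled in polynomial time with total variation error below 0.01.

If $\beta\le\delta$, identify the graphs by an optimal isomorphism. The two Gaussian vectors have means at distance at most $\delta\sqrt{|U|}\le\sigma/10$. Their total variation distance is at most 0.1, so every prover succeeds with probability below 0.6.

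Now let $\beta>C'\delta m^{1/3}\sqrt{\log m}$ for a large constant $C'$. With probability at least 0.9, every color is within $O(\sigma\sqrt{\log m})$ of its vertex. A message cannot arise in this way from both graphs, since Lemma A.1(a) would give $\beta\le O(\sigma\sqrt{\log m})+2LK$. So the prover succeeds with probability at least 0.9.

Repeat the test in parallel for all pairs from Lemma B.4. This gives a constant-round proof for the negative instances, which can use public coins by Goldwasser & Sipser (1986). Hence the problem is in coAM. If it were NP-hard, then coNP would lie in AM, and the polynomial hierarchy would collapse (Boppana et al., 1987). ∎
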